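# THE VALUE OF OBSERVING THE WORKLOAD: SHARP BOUNDS FOR CONTROLLED QUEUEING SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An M|M|1 queue has two service rates, both exceeding the load, a linear holding cost on the workload, and non-negative service and switch-over costs. We prove that the best two-level policy based on the queue size costs at most
$$\kappa=\bigl[1-(1+\sqrt2)e^{-\sqrt2}\bigr]^{-1}=2.4209\ldots$$
times as much as the best two-level policy based on the workload. Both kinds of policy use the slow rate when the system is empty. Without switch-over costs the factor is $\kappa_0=e/(e-1)$. For free switching and a convex, superlinear service cost, we also give a policy that never sees the size of an unfinished job and is within $\kappa_0$ of the best schedule on every finite input. None of these constants can be lowered.

## CONTENTS

0\. Introduction

1\. The queue with two rates and switch-over costs

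- 1.1. The model and the two classes of policies
- 1.2. One formula for both average costs
- 1.3. The comparison theorem
- 1.4. Proofs of the Lemmas 1.1 and 1.2

2\. Blind control of a queue with arbitrary input

- 2.1. The model and the policy
- 2.2. The cost of the policy

References

## 0. INTRODUCTION

In this paper we compare the two queueing systems to which De Leve and Tijms (1974) apply their Markov decision method. In the first, a server changes its rate when the *workload* crosses one of two levels. In the second, it does so when the *queue size* reaches one of two levels. If all service times are exponential, these are the same station, and the controllers differ only in what they see. How much can be lost by counting the jobs instead of measuring them?

We determine the worst case exactly. Under the assumptions of their first application, the ratio of the two minimal average costs has supremum $\kappa$. When switching is free, the supremum is $\kappa_0$. The proof puts both average costs in one form and then replaces each workload level by a weighted set of queue sizes. With a switch-over cost, no queue size may receive a total weight above one. This restriction is the main difficulty. We do not treat switch-over costs with more than two rates.

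When switching is free, the distributional assumptions can be dropped. For arbitrary arrivals and job sizes, we construct a *blind* policy, which learns the size of a job only by completing it. Its cost is at most $\kappa_0$ times that of a schedule made with knowledge of the whole input. An example shows that no such bound exists with switch-over costs.

For a server that is turned on and off, Balachandran and Tijms (1975) and Boxma (1976) showed that the best workload level is at least as good as the best queue-size level, when holding costs are charged on the work. Tijms (1977) evaluated the two-rate workload policy. We know of no earlier sharp bound on the advantage of such a policy.

Blind control was studied by Azar, Devanur, Huang and Panigrahi (2015), under the name of non-clairvoyant speed scaling. For our cost structure and the service cost $\sigma^\alpha$, $\alpha>1$, they obtained the factor $2+1/(\alpha-1)$, the best published bound known to us. Bansal, Chan and Pruhs (2009) obtained the factor 2 for general service costs, but with job sizes known on arrival. Both papers also allow job-dependent holding costs, which we do not.

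The constant $\kappa_0$ is that of the rent-or-buy problem of Karlin, Manasse, McGeoch and Owicki (1994), extended to several options by Lotker, Patt-Shamir and Rawitz (2012). We take from Karlin, Kenyon and Randall (2003) the idea of averaging a family of policies with density proportional to $e^\theta$. The maximum in (2.2) below is a convolution of the kind used in network calculus, cf. Chang (2000).

Chapter 1 deals with the two-rate queue. Section 1.1 gives the model, section 1.2 the cost formula and section 1.3 the main theorem. Two lemmas stated there are proved in section 1.4. Chapter 2 treats blind control and can be read independently. We underline random variables and write $x^+=\max(x,0)$.

## 1. THE QUEUE WITH TWO RATES AND SWITCH-OVER COSTS

### 1.1. *The model and the two classes of policies*

We choose the units of time and work so that the arrival rate and the mean job size are 1.

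ASSUMPTION 1. *The arrivals are Poisson and the job sizes are independent and exponential. The server works at rate $\sigma_1$ or $\sigma_2$, where $\sigma_2>\sigma_1>1$.*

ASSUMPTION 2. *Each unit of work present costs $h>0$ per unit time. Service at rate $\sigma_i$ costs $r_i\ge0$ per unit time, and an empty system costs $r_0\ge0$ per unit time. Each switch to rate $\sigma_2$ costs $K\ge0$.*

For real $y_1\ge y_2\ge0$, the $(y_1,y_2)$ *policy* switches up when the workload exceeds $y_1$ and down when it has fallen to $y_2$. For integers $i_1>i_2\ge0$, the $(i_1,i_2)$ *policy* switches up when the queue size reaches $i_1$ and down when it has fallen to $i_2$. Under the latter policy the expected workload equals the expected queue size, by lack of memory.

Let $g_w$ and $g_q$ be the infima of the long-run average cost over the first and the second class respectively. Put
$$\rho=1/\sigma_1,\qquad \gamma=1-\rho,\qquad t=1/(\sigma_2-1),$$
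so that $0<t<\rho/\gamma$. For real $y\ge0$ and integers $j\ge0$, define
$$C(y)=\frac{e^{\gamma y}-1-\gamma y}{\gamma},\qquad C_j=\frac{\rho^{-j}-1-\gamma j}{\gamma}.$$
Finally, let
$$c_1=r_0+r_2t+ht(1+t),\qquad c_2=r_0\gamma+r_1\rho+ht,\qquad c_3=r_0\gamma+r_1\rho+h\rho/\gamma.$$

### 1.2. *One formula for both average costs*

We attach a measure $\nu$ to each policy. For the $(y_1,y_2)$ policy, $\nu$ is a unit mass at $y_2$ plus Lebesgue measure on $[y_2,y_1]$. For the $(i_1,i_2)$ policy, it is counting measure on $\{i_2,\dots,i_1-1\}$. Let
$$L=\int\nu(dy),\qquad Y=\int y\,\nu(dy),\qquad M=\int C(y)\,\nu(dy),$$
where for the second class $C(j)$ is replaced by $C_j$.

The next result rearranges the formulas of De Leve and Tijms (1974). What matters here is the common form.

THEOREM 1.1. *The average cost of a policy from either class is*
$$g=\frac{K+c_1L+c_2Y+c_3M}{(1+t)L+Y+M}.\tag{1.1}$$

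PROOF. A cycle consists of a slow phase, beginning at the lower level, and a fast phase, ending there. Take as state the workload or the queue size.

For the workload, let $\underline X$ be exponential with mean 1 and let $\nabla F=F'$. For the queue size, let $\underline X=1$ and $\nabla F(j)=F(j)-F(j-1)$. In both cases put
$$\Delta F(y)=EF(y+\underline X)-F(y)=E\nabla F(y+\underline X).$$
At rate $\sigma_i$ the generator is $\Delta F-\sigma_i1_{\{y>0\}}\nabla F$.

The expected increase of $F$ during the slow phase is $\int\Delta F\,d\nu$. For the queue size this is a telescoping sum. For the workload, the phase ends at $y_1+\underline X$, and the derivative of $EF(y+\underline X)$ is $\Delta F(y)$. The expected decrease during the fast phase is the same.

We use three functions, again reading $C_j$ for $C(j)$ in the case of the queue size.

| $\nabla F$ | $\Delta F$ | generator |
|---|---|---|
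| $1$ | $1$ | $1-\sigma_i1_{\{y>0\}}$ |
| $y$ | $1+y$ | $1-(\sigma_i-1)y$ |
| $\rho(y+C(y))$ | $1+y+C(y)$ | $1$, for $i=1$ |

Dynkin's formula applies to all three in the slow phase, since the state is bounded until the last jump and $Ee^{\gamma\underline X}<\infty$. It applies to the first two in the fast phase, which is a first passage time of a stable queue and has finite moments. We obtain these expectations:

- The slow phase has length $L+Y+M$, busy time $\rho(Y+M)$ and integrated state $\rho M/\gamma$.
- The fast phase has length $tL$ and integrated state $t(1+t)L+tY$.

Dividing the expected cost of a cycle by its expected length gives (1.1). ∎

REMARK 1.1. For the first numerical example in section 2.1 of De Leve and Tijms (1974), formula (1.1) gives their value $16.297$ at $y_1=y_2=.759$. The best queue-size policy there costs $16.5$. In comparing with their section 2.2, the factor $i(i+1)/2$ in $k_0(i')$ should be read as $i(i-1)/2$, as the case $i=1$ shows.

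### 1.3. *The comparison theorem*

Let $k>1$. We call a sequence $w_0,w_1,\dots$ of non-negative numbers a *$k$-substitute* for the level $y\ge0$ when
$$\sum_j w_j\le1,\qquad \sum_j jw_j\le y,\qquad \sum_j C_jw_j\le C(y),\tag{1.2}$$
$$\sum_j(1+t+j)w_j+C(y)\ \ge\ \frac{1+t+y+C(y)}{k}.\tag{1.3}$$
By (1.2), a substitute costs no more per cycle than the level it replaces. By (1.3), it supplies a fraction $1/k$ of the cycle length, provided that any unused part of $C(y)$ is counted as time.

The following lemmas are proved in section 1.4. Both constructions are measurable in $y$.

LEMMA 1.1. *Every level $y$ has a $\kappa_0$-substitute.*

LEMMA 1.2. *There are $\kappa$-substitutes $w(y)$, $y\ge0$, such that $w_j(y)=0$ for $j>\max(1,y)$ and*
$$w_j(s)+\int_s^\infty w_j(y)\,dy\le1\qquad\text{for all }j\ge0,\ s\ge0.\tag{1.4}$$

THEOREM 1.2. *Let the assumptions 1 and 2 hold.*

(a) $g_q\le\kappa\,g_w$.

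(b) *If $K=0$, then $g_q\le\kappa_0\,g_w$.*

(c) *Neither constant can be replaced by a smaller one.*

PROOF. (a), (b). Write $q=g_q$ and
$$f_j=c_1+c_2j+c_3C_j-q(1+t+j+C_j).$$
By (1.1), $K+\sum_{j\in I}f_j\ge0$ for every finite non-empty interval $I$ of non-negative integers. Taking $I=\{j\}$ and letting $j\to\infty$, we get $q\le c_3$.

Hence $f_j$ is convex in $j$, and the indices with $f_j<0$ form an interval. It follows that
$$K+\sum_jW_jf_j\ge0\tag{1.5}$$
for every finitely supported sequence with $0\le W_j\le1$. If $K=0$, then all $f_j\ge0$, and (1.5) holds for every non-negative sequence.

Fix a $(y_1,y_2)$ policy with measure $\nu$, and put $W_j=\int w_j(y)\,\nu(dy)$. For (a) use Lemma 1.2 and $k=\kappa$. Then $W_j\le1$ by (1.4), and the support is finite. For (b) use Lemma 1.1 and $k=\kappa_0$.

Let $L'=\sum W_j$, $Y'=\sum jW_j$ and $M'=\sum C_jW_j$. By (1.2), these are at most $L$, $Y$ and $M$. Relation (1.5) reads
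$$K+c_1L'+c_2Y'+(c_3-q)M'\ge q\{(1+t)L'+Y'\}.$$
The coefficients on the left are non-negative, so we may replace $L',Y',M'$ there by $L,Y,M$. Using the integral of (1.3), we find
$$K+c_1L+c_2Y+c_3M\ \ge\ q\{(1+t)L'+Y'+M\}\ \ge\ \frac qk\{(1+t)L+Y+M\}.$$
So the policy costs at least $q/k$.

(c) Let $\rho\downarrow0$ with $t=\rho^2$, $h=1/\rho$ and $r_0=r_1=0$. Then $c_2\to0$ and $c_3=1/\gamma$. Take $(K,r_2)=(1,0)$ for (a), so that $c_1\to0$. Take $(K,r_2)=(0,1/t)$ for (b), so that $c_1\downarrow1$.

In both cases the numerator of (1.1) is at least $1+M$. By convexity, $C_j\ge jC_1=j\gamma/\rho$. Every $(i_1,i_2)$ policy therefore has $Y\le\rho M/\gamma$, and also $L\le1+Y$. Its denominator is at most
$$1+t+\{1+(2+t)\rho/\gamma\}M.$$
Hence $\liminf g_q\ge1$.

In the first case, use the workload policy $(\sqrt2,0)$. It has $L=1+\sqrt2$, $Y=1$ and $M\to e^{\sqrt2}-2-\sqrt2$. Its cost tends to $(e^{\sqrt2}-1-\sqrt2)/e^{\sqrt2}=1/\kappa$.

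In the second case, use the workload policy $(1,1)$. It has $L=Y=1$ and $M\to e-2$. Its cost tends to $(e-1)/e=1/\kappa_0$. ∎

### 1.4. *Proofs of the Lemmas 1.1 and 1.2*

**Proof of Lemma 1.1.** Let $\underline N$ be Poisson with mean $\rho y$, and put $k_j=\Pr\{\underline N=j+1\}/\rho$ for $j\ge1$. We have $E\rho^{-\underline N}=e^{\gamma y}$, and the expression defining $C_j$ vanishes at $j=-1$ and $j=0$. Direct summation gives
$$m:=\sum k_j=\int_0^y\rho s\,e^{-\rho s}ds\le \frac ye,\qquad \sum jk_j=y-\int_0^ye^{-\rho s}ds,\qquad \sum C_jk_j=C(y).$$
Put $w_j=k_j/\max(1,m)$ for $j\ge1$, and choose $w_0$ so that $\sum w_j=1$. Then (1.2) holds. Relation (1.3) will follow from
$$e\Bigl(y-\sum jw_j\Bigr)\le1+y+C(y).\tag{1.6}$$

If $m\le1$, the right side of (1.6) minus the left side equals
$$1+\int_0^ye^{-\rho s}(e^s-e)\,ds\ \ge\ 1-\int_0^1(e-e^s)\,ds=0.$$

If $m>1$, then $y>e$ and $\sum jw_j=E(\underline N-1\mid\underline N\ge2)\ge\rho y-1$. With $x=\gamma y$, this gives $y-\sum jw_j\le1+x$. On the other hand,
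$$\frac{1+y+C(y)}e\ \ge\ \frac13+\frac{e^x-1}x\ \ge\ 1+x+\frac{(x-1)(x-2)}6+\frac{x^3}{24}.$$
The last two terms have a non-negative sum. For $x\le1$ both are non-negative, and for $x\ge1$ they are at least $-1/24$ and $1/24$. This proves (1.6). ∎

**Proof of Lemma 1.2.** Put
$$\delta=1-1/\kappa=(1+\sqrt2)e^{-\sqrt2}=.5869\ldots$$
We shall use $\delta>7/12$, $1/\kappa<5/12$ and $\kappa>1+\sqrt2$. Let
$$D(y)=\frac{C(y)}\gamma=\sum_{n\ge2}\frac{\gamma^{n-2}y^n}{n!},\qquad D_j=\frac{C_j}\gamma=\sum_{i=1}^j(j+1-i)\rho^{-i},$$
$$d(y)=\frac{1+t+y}\kappa-\delta C(y).$$
Then (1.3) says that $\sum(1+t+j)w_j\ge d(y)$.

For a given $y$, put $j=\max(1,\lfloor y\rfloor)$ and define
$$w_j(y)=\min\Bigl\{\frac{D(y)}{D_j},\frac{d(y)^+}{1+t+j}\Bigr\},\qquad 
w_0(y)=\frac{[\,d(y)-(1+t+j)D(y)/D_j\,]^+}{1+t}.$$
All other weights are zero. By construction,
$$(1+t)w_0+(1+t+j)w_j=d(y)^+,\qquad C_jw_j\le C(y).\tag{1.7}$$
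So (1.3) and the last inequality of (1.2) hold. We verify the remaining conditions in four steps.

*Step 1. For $y\le\sqrt2$ we have $w_0(y)\le f(y):=1+y-\delta e^y$.*

The function $f$ is concave with $f(0)>0=f(\sqrt2)$, so it is non-negative here. With $D^*=e^y-1-y$, we have $f=(1+y)/\kappa-\delta D^*$. Since $1-\gamma^{n-2}\le(n-2)\rho$,
$$D^*-D\ \le\ \rho\sum_{n\ge3}(n-2)\frac{y^n}{n!}\ \le\ .503\,\rho y^2 .$$
For the last inequality, the series divided by $y^2$ is increasing, and at $\sqrt2$ the series equals $(\sqrt2-2)e^{\sqrt2}+\sqrt2+2<1.005$. Thus $\delta(D^*-D)\le.3\rho y^2$.

As $D_1=1/\rho$, it is enough to show that
$$(1+t)f-d+(2+t)\rho D\ge0 .$$
The left side is affine in $t$, so we check the ends of $[0,\rho/\gamma]$. At $t=0$ it equals
$$(2-\delta)\rho D-\delta(D^*-D)\ \ge\ (.7-.3)\rho y^2\ge0.$$
At $t=\rho/\gamma$, after multiplication by $\gamma$, it equals
$$\frac{\rho y+(1-\gamma^2)D}\kappa-\delta(D^*-D)\ \ge\ \rho y^2\Bigl(\frac1\kappa-.3\Bigr)\ge0.$$
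Here we used $1-\gamma^2\ge\rho$, and that both $y$ and $D$ are at least $y^2/2$.

*Step 2. For $y\ge\sqrt2$ we have $w_0(y)=0$.*

The assertion is equivalent to
$$\Bigl(\frac{1+t+j}{D_j}+\delta\gamma\Bigr)\frac{D(y)}{1+t+y}\ge\frac1\kappa.\tag{1.8}$$
For fixed $j$ the left side increases with $y$. Step 1 gives (1.8) at $y=\sqrt2$, and hence on $[\sqrt2,2)$. It remains to treat $y=j\ge2$.

Put $x=\gamma j$. Then $1+t+j\le(1+x)/\gamma$, and
$$e^x-1-x\ \ge\ \frac{x^2}2+\frac{x^3}6+\frac{x^4}{24}=\frac{(1+x)x^2}3+\frac{x^2(x-2)^2}{24}.$$
Therefore $\delta C(j)/(1+t+j)\ge7x^2/36$. For $x\ge2$ this already exceeds $5/12$.

For $x<2$, we use
$$D(j)\ge\frac{j^2}2\Bigl(1+\frac x3\Bigr),\qquad D_j\le\frac{j(j+1)}2\rho^{-j},\qquad \rho^j=\Bigl(1-\frac xj\Bigr)^j\ge\Bigl(1-\frac x2\Bigr)^2.$$
The left side of (1.8) is then at least
$$\frac23\Bigl(1+\frac x3\Bigr)\Bigl(1-\frac x2\Bigr)^2+\frac{7x^2}{36}=\frac5{12}+\frac{(x-1)^2(2x+9)}{36}>\frac1\kappa.$$

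*Step 3. The first two inequalities of (1.2) hold.*

For $y<1$, the series for $D$ gives $D(y)\le y^2/(2(1-\gamma))$. Together with (1.7), this yields
$$w_1(y)\le\min(y^2/2,\ 5/12)\qquad\text{for }y<1.\tag{1.9}$$
For $y\ge1$ we have $j\le y$, and (1.7) yields
$$w_j(y)\le\frac{1+y}{\kappa(1+j)}\qquad\text{for }j\le y<j+1.\tag{1.10}$$

If $y\le\sqrt2$, then $w_0+w_1\le(1+y)/\kappa<1$ by (1.7). If $y\ge\sqrt2$, the total weight is at most $3/(2\kappa)<1$ by step 2 and (1.10). Finally, $jw_j\le y$ follows from (1.9) when $y<1$, and from $j\le y$ otherwise.

*Step 4. Relation (1.4) holds.*

Let $j=0$. By steps 1 and 2 we may suppose $s\le\sqrt2$, and the left side of (1.4) is at most $f(s)+\int_s^{\sqrt2}f$. This has derivative $f'(s)-f(s)=-s$. Its value at $s=0$ is $2+\sqrt2-\delta e^{\sqrt2}=1$.

Let $j\ge1$ and $s\ge1$. Then only $[j,j+1)$ contributes. The function $1+s+\int_s^{j+1}(1+y)\,dy$ decreases in $s$, so (1.10) gives the bound
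$$\frac{2j+5/2}{\kappa(1+j)}\le\frac9{4\kappa}<1.$$
The same bound covers $j\ge2$ and $s<1$.

Finally, let $j=1$ and $s<1$. By (1.10), $\int_1^2w_1\le5/(4\kappa)<25/48$. By (1.9),
$$w_1(s)+\int_s^1w_1\ \le\ \min\Bigl(\frac{s^2}2,\frac5{12}\Bigr)+\frac5{12}(1-s)\ \le\ \frac{22}{48}.$$
For $s\ge.9$ the last inequality is immediate. On $[0,.9]$ the middle expression is convex, and it suffices to check the two endpoints. The total is below 1. ∎

## 2. BLIND CONTROL OF A QUEUE WITH ARBITRARY INPUT

### 2.1. *The model and the policy*

Finitely many jobs of positive size arrive at the epochs $0\le a_1\le a_2\le\cdots$. We assume nothing about their distribution. The server may change its rate at any time, free of charge. Cost accrues at a rate equal to the workload plus $c(\sigma)$, where $\sigma$ is the current service rate.

ASSUMPTION 3. *The function $c:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite at some positive rate. Further, $c(0)=0$ and $c(\sigma)/\sigma\to\infty$ as $\sigma\to\infty$.*

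This includes a maximal rate, beyond which $c=\infty$. Let $J^*$ be the infimum of the total cost over all schedules that complete the input, with the input known in advance.

The cost depends only on the rate as a function of time, so we may serve the jobs in order of arrival. Let $x_i$ be the total size of the jobs before job $i$, and let $X$ be the total size of all jobs. A position $x\in(0,X]$ belonging to job $i$ has arrival epoch $a(x)=a_i$.

Suppose that position $x$ is processed at time $b(x)$ and at rate $1/\tau(x)$. Put $u(\tau)=\tau c(1/\tau)$, which is convex. A change of variables shows that the total cost is
$$\int_0^X\{b(x)-a(x)+u(\tau(x))\}\,dx,\qquad\text{where}\quad b(x)\ge\max_{i:\,x_i<x}\Bigl\{a_i+\int_{x_i}^x\tau\Bigr\}.\tag{2.1}$$
Equality holds on the right when the server never idles with work present. Denote the resulting cost by $J(\tau)$. It is a convex functional of $\tau$.

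For $m>0$ and $0<\theta\le1$, let
$$\phi_\theta(m)=\min_{\tau>0}\{m\tau+\theta u(\tau)\},$$
and let $p_\theta(m)$ be the smallest minimizer, which exists by assumption 3. The function $\phi_\theta(m)$ is non-negative, non-decreasing and concave in each of $m$ and $\theta$. It has supergradient $p_\theta(m)$ in $m$ and $u(p_\theta(m))$ in $\theta$.

Define
$$B_\theta(x)=\max_{i:\,x_i<x}\{a_i+\phi_\theta(x-x_i)\}.\tag{2.2}$$
Let $s_\theta(x)=x_i$ for the largest maximizing $i$, and put
$$\tau_\theta(x)=p_\theta(x-s_\theta(x)),\qquad \bar\tau(x)=\frac1{e-1}\int_0^1\tau_\theta(x)\,e^\theta\,d\theta.$$
Within job $i$ we have $\tau_\theta(x)\le p_1(x-x_i)$. Hence $\bar\tau$ is finite and integrable.

THE POLICY. *Serve in order of arrival, never idle with work present, and process position $x$ at rate $1/\bar\tau(x)$.*

This policy is deterministic and blind. It uses only the arrival epochs and sizes of completed jobs, and the arrival epoch and attained service of the current job.

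### 2.2. *The cost of the policy*

LEMMA 2.1. $\displaystyle\int_0^X\{B_1(x)-a(x)\}\,dx\le J^*$.

PROOF. Omit the subscript 1. For $i<k$, concavity shows that $\phi(x-x_k)-\phi(x-x_i)$ is non-decreasing in $x>x_k$. Consequently $s(x)$ is non-decreasing.

Let $m(x)=x-s(x)$, and let $n(y)$ be the length of the interval $\{x\le X:s(x)<y<x\}$. For $r>0$,
$$n(y)>r\ \Longrightarrow\ \bigl[\,y+r\le X\text{ and }m(y+r)>r\,\bigr]\ \Longrightarrow\ n(y)\ge r.$$
Since $m(x)>r$ implies $x>r$, the middle set has the same Lebesgue measure as $\{m>r\}$. Thus $m$ and $n$ have the same distribution on $(0,X]$.

Take any schedule. In (2.1), use the index $i(x)$ for which $x_{i(x)}=s(x)$. Interchanging the order of integration, we find that the cost is at least
$$\int_0^X\{a_{i(x)}-a(x)\}\,dx+\int_0^X\{n(y)\tau(y)+u(\tau(y))\}\,dy.$$
The second integral is at least $\int\phi(n(y))\,dy=\int\phi(m(x))\,dx$. As $a_{i(x)}+\phi(m(x))=B(x)$, the lemma follows. ∎

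THEOREM 2.1. (a) *Under assumption 3, $J(\bar\tau)\le\kappa_0J^*$ for every finite input.*

(b) *For every $k<\kappa_0$ there is a function $c$ satisfying assumption 3 for which no policy, even a randomized one, guarantees the factor $k$ without seeing the sizes of unfinished jobs.*

PROOF. (a) The function $B_\theta(x)$ is non-decreasing in $x$, with derivative $\tau_\theta(x)$ almost everywhere. Also $B_\theta(x)\ge a_i$ for $x>x_i$. Hence
$$a_i+\int_{x_i}^x\tau_\theta\le B_\theta(x)\qquad\text{for }x_i<x,$$
and (2.1) gives
$$J(\tau_\theta)\le\int_0^X\{B_\theta(x)-a(x)+u(\tau_\theta(x))\}\,dx.\tag{2.3}$$

Now fix $x$. As a function of $\theta$, $B_\theta(x)$ is a maximum of finitely many non-decreasing concave functions. It is therefore locally absolutely continuous on $(0,1]$. For almost all $\theta$, its derivative equals that of any function attaining the maximum, so
$$\partial B_\theta(x)/\partial\theta=u(\tau_\theta(x)).$$
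Thus $e^\theta$ times the integrand of (2.3) is the derivative of $e^\theta\{B_\theta(x)-a(x)\}$. Since $B_\theta(x)\ge a(x)$,
$$\int_0^1e^\theta\{B_\theta(x)-a(x)+u(\tau_\theta(x))\}\,d\theta\le e\{B_1(x)-a(x)\}.$$
By convexity of $J$, relation (2.3) and Lemma 2.1,
$$J(\bar\tau)\le\frac1{e-1}\int_0^1J(\tau_\theta)\,e^\theta\,d\theta\le\kappa_0J^*.\tag{2.4}$$

(b) Fix $S>1$. Let $c(\sigma)=(\sigma-1)^+$ for $\sigma\le S$, and $c(\sigma)=\infty$ otherwise. Then $\tau+u(\tau)\ge1$ for all $\tau$.

Let a single job arrive at time 0, with exponential size $\underline X$ of mean 1. Condition on any randomization of the policy. Until completion it follows a fixed function $\tau$. By (2.1), its expected cost is at least
$$\int_0^\infty e^{-x}\Bigl\{\int_0^x\tau+u(\tau(x))\Bigr\}dx=\int_0^\infty e^{-x}\{\tau(x)+u(\tau(x))\}\,dx\ge1.$$
A server that sees the workload can use rate $S$ above level 1 and rate 1 below it. Its expected cost is at most
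$$E\Bigl\{\frac{\min(\underline X,1)^2}2+(\underline X-1)^++\frac{\underline X^2}{2S}\Bigr\}=1-\frac1e+\frac1S.$$
Letting $S\to\infty$ proves (b). ∎

REMARK 2.1. Suppose that only finitely many rates $\sigma_i$ are available, at costs $r_i$. Take for $c$ the lower convex envelope of $(0,0)$ and the points $(\sigma_i,r_i)$. Each $\tau_\theta$ then uses only available rates. By (2.4), drawing $\theta$ once with density $e^\theta/(e-1)$ gives the factor $\kappa_0$ in expectation.

REMARK 2.2. The bound carries over to average costs for an infinite input with finitely many arrivals in each bounded interval. Let some schedule have upper average cost $G<\infty$, and fix $\varepsilon>0$. For large $T$, the interval $[T,(1+\varepsilon)T]$ contains an epoch at which its workload is at most $(G+1)(1+\varepsilon)/\varepsilon$. Cut off the input there and clear this work at a bounded extra cost.

The cut does not affect the blind policy before time $T$. By Theorem 2.1, its upper average cost is at most $\kappa_0(1+\varepsilon)G$, and hence at most $\kappa_0G$. In particular, with free switching and arbitrary job sizes, no workload policy improves on blind control by more than the factor $\kappa_0$.

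REMARK 2.3. Switch-over costs and general job sizes together admit no constant bound. Let $0<\varepsilon<1$. A single job has size $\varepsilon$ with probability $1-\varepsilon^2$, and size $\ell=\varepsilon+\varepsilon^{-3}$ otherwise. Service is free and starts at rate 1. A switch to rate $\ell^2$ costs 1.

A blind policy that switches before doing $\varepsilon$ units of work pays 1. One that does not switch by then has expected holding cost at least $\varepsilon^2\cdot\varepsilon^{-3}\cdot\varepsilon=1$. A server that sees the size and switches only for the large job pays at most $2\varepsilon^2$ in expectation. So the finite constant in Theorem 1.2(a) depends on an assumption about the job sizes, while the constant in Theorem 2.1 does not.

## REFERENCES

AZAR, Y., N.R. DEVANUR, Z. HUANG and D. PANIGRAHI (2015), Speed scaling in the non-clairvoyant model, *Proc. 27th ACM Symposium on Parallelism in Algorithms and Architectures*.

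BALACHANDRAN, K.R. and H.C. TIJMS (1975), On the D-policy for the M/G/1 queue, *Management Sci.* 21, 1073-1076.

BANSAL, N., H.-L. CHAN and K. PRUHS (2009), Speed scaling with an arbitrary power function, *Proc. 20th ACM-SIAM Symposium on Discrete Algorithms*, 693-701.

BOXMA, O.J. (1976), Note on a control problem of Balachandran and Tijms, *Management Sci.* 22, 916-917.

CHANG, C.-S. (2000), *Performance guarantees in communication networks*, Springer, London.

KARLIN, A.R., C. KENYON and D. RANDALL (2003), Dynamic TCP acknowledgment and other stories about e/(e−1), *Algorithmica* 36, 209-224.

KARLIN, A.R., M.S. MANASSE, L.A. McGEOCH and S. OWICKI (1994), Competitive randomized algorithms for nonuniform problems, *Algorithmica* 11, 542-571.

LEVE, G. de and H.C. TIJMS (1974), A general Markov decision method, with applications to controlled queueing systems, Report BN 24/74, Mathematisch Centrum, Amsterdam.

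LOTKER, Z., B. PATT-SHAMIR and D. RAWITZ (2012), Rent, lease, or buy: randomized algorithms for multislope ski rental, *SIAM J. Discrete Math.* 26, 718-736.

TIJMS, H.C. (1977), On a switch-over policy for controlling the workload in a queueing system with two constant service rates and fixed switch-over costs, *Z. Operations Res.* 21, 19-32.
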